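# Termination of Forward Symbolic Execution Is Decidable for the Horn Clauses of Monotone Recursive Counter Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic execution proves a set of constrained Horn clauses (CHCs) satisfiable when it runs out of non-redundant resolvents. We ask whether it can be decided that this will happen, assuming a fair strategy and complete subsumption. We prove that termination of forward execution is decidable for the non-linear CHCs of recursive programs over natural-number counters whose statements are *monotone* Presburger relations, that is, relations preserved by adding the same non-negative vector to input and output. Initial conditions and goals may use arbitrary Presburger constraints. The proof uses the recent decidability of reachability in pushdown vector addition systems as a black box. We also decide termination of forward execution for branching vector addition systems with Presburger facts. Termination of backward execution is decidable for monotone transition systems, but undecidable with one non-linear rule. Whether $k$-induction succeeds for some $k$ is decidable for Petri nets. It is undecidable for monotone transition systems, even if backward execution terminates after one step.

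**Keywords:** Constrained Horn clauses, Symbolic execution, Boundedness, Vector addition systems, $k$-induction, Incorrectness logic

## 1 Introduction

Verification tools commonly pass their proof obligations to a solver in the form of constrained Horn clauses (CHCs). Loops give rise to linear clauses, and procedure calls to non-linear ones. Weiser, Esen and Rümmer [1] describe symbolic execution of such clauses as resolution: forward execution (`FE`) derives facts, backward execution (`BE`) derives goals, and subsumed resolvents are discarded. Under a fair strategy, both refute every unsatisfiable input. On satisfiable input they stop only if the derived clauses saturate. The experiments in [1] show that this happens often, and on different inputs for the two directions. In this article we ask whether saturation can be decided.

Saturation is a form of the boundedness problem for Datalog, which is undecidable in general [2]. For a Petri net with one initial marking, `FE` saturates exactly if finitely many markings are reachable, and this is decidable [3]. Symbolic facts and statements invalidate this criterion. A single derivation can describe infinitely many states, and an infinite family of derivations can be subsumed by finitely many unrelated ones.

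Our first and main result is that termination of `FE` is decidable for recursive counter programs with monotone Presburger statements. This class contains pushdown vector addition systems, whose reachability problem was solved only recently [4]. Its least models need not be Presburger-definable. We show that divergence is nevertheless always witnessed by a finitely described point at infinity, which the least model approaches and which no derivation covers. The first property has a finite certificate, and the second is a reachability query. A simpler form of the argument handles branching vector addition systems, using [5].

Our second result is that the symmetry between the two directions ends with linear clauses. Our third concerns $k$-induction [6], which agrees less closely with `BE` than is stated in [1]. The table summarizes which questions are decidable.

| Clauses | `FE` terminates | `BE` terminates | $k$-induction succeeds for some $k$ |
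|---|---|---|---|
| Petri nets | decidable | decidable | decidable |
| Monotone transition systems | decidable | decidable | undecidable |
| Monotone recursive programs | **decidable** | undecidable | not treated |
| Branching vector addition systems | decidable | not treated | not treated |

Our procedures run two semi-decision procedures in parallel, and we obtain no upper bound on their complexity.

The article contributes:

1. A decision procedure for termination of `FE` on monotone recursive programs, and one for branching vector addition systems (Sections 3 and 4).
2. Decidability and undecidability results for `BE` and for $k$-induction (Sections 5 and 6).
3. A procedure that decides whether an incorrectness triple for a monotone recursive program can be proved by finite unrolling (Section 7).

### 1.1 Motivating Example

Consider the following clauses over the natural numbers:

$$p(x,y)\leftarrow x=0\lor y=0 \tag{1}$$
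$$p(x+1,y)\leftarrow p(x,y) \tag{2}$$
$$p(x,y')\leftarrow p(x,y)\land y\le y'\le y+x \tag{3}$$

After $n$ breadth-first rounds, the derived facts describe the set $x\le n\lor y\le nx$. The least model is therefore all of $\mathbb N^2$. Still, `FE` diverges, since the point $(m,m^2)$ needs $m$ rounds. If we add the mirror image of (3), which increases $x$ by at most $y$, then `FE` saturates after one round.

The divergence cannot be detected along any ray $a+\mathbb N b$, since each ray is covered after finitely many rounds. What remains uncovered is the region $1\ll x\ll y$. Section 4 treats such regions as points of a compact space.

The same statements can be used in a recursive procedure. Writing $T_2,T_3$ for the relations in (2) and (3), and $s_i$ for pairs of counters, an example is

$$f(s_0,s_1)\leftarrow s_0=s_1,$$
$$f(s_0,s_4)\leftarrow T_2(s_0,s_1)\land f(s_1,s_2)\land T_3(s_2,s_3)\land f(s_3,s_4).$$

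Non-linear clauses of this shape are the subject of our main theorem.

## 2 Preliminaries

### 2.1 Symbolic Execution

Clause variables range over $\mathbb N$, and constraints are Presburger formulas. As in [1], a finite set of CHCs consists of facts, rules and goals.

`FE` repeatedly resolves all body atoms of a rule with facts, and keeps the resulting fact unless it is subsumed. `BE` repeatedly resolves one or more atoms of a goal with rules, and keeps the resulting goal unless it is subsumed. Both return `UNSAT` as soon as the current facts contradict a current goal. Otherwise, they return `SAT` when all resolvents are subsumed.

We make two assumptions throughout.

- The strategy is *fair*: every available resolvent is eventually subsumed.
- Subsumption is *complete*: a fact is subsumed exactly if the current facts entail it, and likewise for goals. The disjunctive subsumption of [1, Section 7] has this property.

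A set of CHCs is *bounded* if there is an $h$ such that every atom in the least model of its facts and rules has a derivation tree of height at most $h$.

**Lemma 1.** *`FE` terminates if and only if its input is unsatisfiable or bounded.*

*Proof.* Each state of `FE` has finitely many resolvents. By fairness and induction on $h$, the facts of an infinite execution eventually describe all atoms derivable with height at most $h$. For unsatisfiable input this produces a contradiction with a goal. For bounded input it makes all further resolvents subsumed. So in both cases no execution is infinite.

Conversely, `UNSAT` is returned only for unsatisfiable input. If `SAT` is returned, finitely many derived facts describe the least model, and the heights of their derivations give the bound. ∎

### 2.2 Monotone CHCs

Fix a number $d$ of counters, and let $\Delta=\{(c,c)\mid c\in\mathbb N^d\}$. A Presburger relation $T\subseteq\mathbb N^d\times\mathbb N^d$ is *monotone* if $T+\Delta\subseteq T$.

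Examples are increments, guarded decrements, the relation in (3), moving any number of tokens between counters at a fixed exchange rate, and firing a multiset of Petri net transitions at once. Zero tests and resets are not monotone.

**Definition 1.** A set of CHCs is *monotone* if its predicates are divided into *summary predicates* $S(x,y)$ and *state predicates* $P(x)$, with $x,y\in\mathbb N^d$, and its facts and rules have the forms

$$S(x_0,x_n)\leftarrow B_1(x_0,x_1)\land\dots\land B_n(x_{n-1},x_n),$$
$$P(x)\leftarrow\varphi(x),$$
$$P(x_n)\leftarrow P'(x_0)\land B_1(x_0,x_1)\land\dots\land B_n(x_{n-1},x_n).$$

Here $n\ge1$, each $B_i$ is a summary predicate or a monotone relation, and $\varphi$ is any constraint. Goals are unrestricted and may be non-linear. The set is a *monotone transition system* if it has no summary predicates and each goal has one atom.

Control locations and finite-domain variables can be folded into predicate names.

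### 2.3 Results Used

We use quantifier elimination for linear integer and linear rational arithmetic, and the well-quasi-order theorems of Dickson, Higman and Kruskal. Presburger subsets of $\mathbb N^d$ are effectively finite unions of *linear sets* $b+H$, where $H\subseteq\mathbb N^d$ is a finitely generated monoid [7]. We also rely on two further results.

**(R1)** [4]. Given a context-free grammar with terminals in $\mathbb Z^d$ and points $x,y\in\mathbb N^d$, it is decidable whether some word of the grammar, added letter by letter, leads from $x$ to $y$ without leaving $\mathbb N^d$.

**(R2)** [8, 9]. Given finitely many pairs $(u,v)\in\mathbb N^d\times\mathbb N^d$, consider the steps $x\to x-\lambda u+\lambda v$ on $\mathbb Q_{\ge0}^d$, where $\lambda\in\mathbb Q_{\ge0}$ and $x\ge\lambda u$. Their reflexive transitive closure is effectively definable in linear rational arithmetic.

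For a finite set $V$ of vectors, $\mathbb NV$ and $\mathbb ZV$ denote the monoid and the group that it generates.

## 3 Derivations as Words

### 3.1 Words and Covering

Write each monotone relation as a finite union of linear sets, and add $\Delta$ to each of them. This does not change the union. We introduce a *letter* $a$ for each resulting set $[a]=b_a+H_a$, so that $\Delta\subseteq H_a$.

For a word $w=a_1\cdots a_n$, let $[w]$ be the relational composition of $[a_1],\dots,[a_n]$, and let $H_w$ be the composition of $H_{a_1},\dots,H_{a_n}$. For the empty word both are $\Delta$. For a language $L$, let $[L]=\bigcup_{w\in L}[w]$. We write $\sqsubseteq$ for the scattered subword order.

**Lemma 2.** *The set $H_w$ is a finitely generated monoid, and $[w]=B+H_w$ for a finite set $B$. If $w\sqsubseteq w'$, then $H_w\subseteq H_{w'}$.*

*Proof.* Express each step as $b_a$ plus a combination of generators of $H_a$. Consecutive steps match exactly if the coefficients satisfy a system of linear equations. Its solutions over $\mathbb N$ are a finite set plus the finitely generated monoid of homogeneous solutions. Projecting to the endpoints gives the first claim. The second holds because every $H_a$ contains the identity relation $\Delta$. ∎

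In particular, $[w]+H_w\subseteq[w]$.

**Definition 2.** A set $Y\subseteq\mathbb N^{2d}$ is *covered* by $L$ if $Y\subseteq[w_1]\cup\dots\cup[w_m]$ for finitely many words $w_i\in L$.

A monotone set of CHCs is a context-free grammar over these letters, with the predicates as nonterminals. To include state predicates, we read a fact $P(x)\leftarrow\varphi(x)$ as the monotone relation $\{(c,c+x)\mid\varphi(x),\ c\in\mathbb N^d\}$.

Let $L_X$ be the language of a predicate $X$. The least model interprets a summary predicate $S$ by $[L_S]$, and a state predicate $P$ by $\{x\mid(0,x)\in[L_P]\}$. Parse trees of bounded height have finitely many yields, and finitely many words have parse trees of bounded height. Hence:

> $(\ast)$ The clauses are bounded if and only if each $[L_S]$ is covered by $L_S$, and each $(\{0\}\times\mathbb N^d)\cap[L_P]$ is covered by $L_P$.

From now on, $L$ is a context-free language over such letters, given by a grammar, and "covered" means covered by $L$.

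### 3.2 Reachability Queries and Pumps

**Lemma 3.** *Given $L$ and a Presburger formula $\psi$, it is decidable whether there are $w\in L$, $y\in[w]$ and $z_1,\dots,z_k\in H_w$ with $\psi(y,z_1,\dots,z_k)$.*

*Proof.* After reordering coordinates, $[a]\times H_a^k$ is a letter on $(k+1)d$ counters. So we may assume $k=0$.

If $b_a=(u_0,v_0)$ and $H_a$ has generators $(u_i,v_i)$, we turn $a$ into a nonterminal with productions

$$a\to(-u_i)\,a\,(+v_i)\qquad\text{and}\qquad a\to(-u_0)(+v_0).$$

This nonterminal realizes the relation $[a]+\Delta=[a]$.

Let $X$ be the start symbol for $L$. Take a linear component of $\psi$, with base $(e_0,e_0')$ and generators $(e_i,e_i')$, and add the productions

$$X'\to(+e_i)\,X'\,(-e_i')\qquad\text{and}\qquad X'\to(+e_0)\,X\,(-e_0').$$

The component meets $[L]$ exactly if $X'$ leads from $0$ to $0$. This is decidable by (R1). ∎

Satisfiability of monotone CHCs is therefore decidable. For each goal, concatenate the languages of its atoms, acting on disjoint blocks of counters, and apply Lemma 3.

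The next lemma follows from the amalgamation theorem of Leroux, Praveen, Schnoebelen and Sutre [10]. We include the short proof of the case we need.

**Lemma 4.** *Given $L$, one can enumerate a set of pairs $(y,y')$, called* pumps*, with the following properties.*

1. *For each pump, $y+\mathbb N(y'-y)\subseteq[L]$.*
2. *Every infinite sequence in $[L]$ has an infinite subsequence $y_1,y_2,\dots$ in which $(y_i,y_j)$ is a pump for all $i<j$.*

*Proof.* We use the grammar with vector terminals from Lemma 3. A *flow tree* is a parse tree in which every node $X\to Y_1\cdots Y_n$ is labelled with its production and with the counter values $x_0,\dots,x_n\in\mathbb N^d$ of a run through it. Its value is $\operatorname{val}=(x_0,x_n)$. Let $R_X$ be the set of values of flow trees for $X$.

Write $s\preceq t$ if $s$ and $t$ have the same root symbol, $\operatorname{val}s\le\operatorname{val}t$, and $t$ has a subtree $t'$ such that:

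- the root of $t'$ has the same production as the root of $s$, and counter values at least as large;
- corresponding immediate subtrees of $s$ and $t'$ are related by $\preceq$.

The pumps are the pairs $(\operatorname{val}s,\operatorname{val}t)$ with $s\preceq t$ for the start symbol. Property 2 follows from the theorems of Kruskal and Dickson.

For property 1, let $s\preceq t$ have root symbol $X$. Put $\alpha=\operatorname{val}t'-\operatorname{val}s$ and $\alpha'=\operatorname{val}t-\operatorname{val}s$. Both are non-negative. We show $\operatorname{val}s+j\alpha'\in R_X$ for all $j$, by induction on $s$.

The induction hypothesis for the immediate subtrees gives $\operatorname{val}s+j\alpha\in R_X$. The parts of the run of $t$ before and after $t'$ can be executed with larger counter values. Hence $\operatorname{val}t'+c\in R_X$ implies $\operatorname{val}t+c\in R_X$, for every $c\in\mathbb N^{2d}$. We can thus replace the $j$ summands $\alpha$ by $\alpha'$, one at a time. ∎

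### 3.3 Patterns

The monoids $H_w$ can grow forever, as the sets $y\le nx$ do in Section 1.1. Their limits nevertheless have finite descriptions.

A *pattern* is an expression $\pi=r_0s_1^*r_1\cdots s_m^*r_m$ with words $r_i$ and non-empty words $s_i$. We put

$$\pi[n]=r_0s_1^nr_1\cdots s_m^nr_m,\qquad H_\pi=\bigcup_nH_{\pi[n]},\qquad C_\pi=\mathbb Q_{\ge0}\cdot H_\pi.$$

The union is increasing, so $H_\pi$ is a monoid and $C_\pi$ is a convex cone.

**Lemma 5.**

1. *Every infinite sequence of words has a subsequence $w_1\sqsubseteq w_2\sqsubseteq\cdots$ and a pattern $\pi$ such that each $w_k$ is a subword of some $\pi[n]$, and each $\pi[n]$ is a subword of some $w_k$. In particular, $H_\pi=\bigcup_kH_{w_k}$.*
2. *The cone $C_\pi$ is effectively definable in linear rational arithmetic.*
3. *Given $L$, $\pi$, an integer point $x_0$ and a finite set $V$ of integer vectors, the following condition is semi-decidable:*

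$$\text{for every } n \text{ there is } w\in L \text{ with } \pi[n]\sqsubseteq w \text{ and } [w]\cap(x_0+\mathbb ZV)\neq\emptyset. \tag{4}$$

*Proof.* 1. Higman's theorem gives an increasing subsequence. The set of its subwords is downward closed and directed. It is therefore a product of sets $\{a,\varepsilon\}$ and $\Gamma^*$, for letters $a$ and non-empty alphabets $\Gamma$ [11]. Replace $\{a,\varepsilon\}$ by $a$, and $\Gamma^*$ by $s^*$ for a word $s$ listing $\Gamma$.

2\. By clearing denominators, $\mathbb Q_{\ge0}H_{ww'}$ is the composition of $\mathbb Q_{\ge0}H_w$ and $\mathbb Q_{\ge0}H_{w'}$. It thus suffices to define $\bigcup_n\mathbb Q_{\ge0}H_{s^n}$.

We claim that this is the relation of (R2) for the generators of all $H_a$ with $a$ occurring in $s$. A pair $\sum_i\lambda_i(u_i,v_i)\in\mathbb Q_{\ge0}H_a$ is realized by performing the steps $\lambda_i(u_i,v_i)$ one after another. Conversely, a step of (R2) is $\lambda(u,v)$ plus a non-negative diagonal pair. It therefore lies in some $\mathbb Q_{\ge0}H_a\subseteq\mathbb Q_{\ge0}H_s$.

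3\. We follow the treatment of unboundedness in [12]. Add $m$ counters that the old letters leave unchanged, and letters $e_1,\dots,e_m$ that increment them. A finite transducer can copy a word, guess a subword $r_0s_1^{n_1}r_1\cdots s_m^{n_m}r_m$, and emit $e_i$ after each copy of $s_i$. The image $L'$ of $L$ is effectively context-free.

Call an element of $[L']$ *good* if its old coordinates lie in $x_0+\mathbb ZV$ and its new counters start at $0$. Condition (4) says that there are good elements in which the final values of all new counters are simultaneously arbitrarily large. By Lemma 4, this holds exactly if $L'$ has a pump of good elements in which all these values strictly increase. ∎

## 4 Termination of Forward Execution

We first express covering by compactness, as a property of points at infinity. We then show that it suffices to inspect finitely described points, and that enough of them can be certified.

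### 4.1 Types

Let $D=2d$. A *type* $\mathfrak p$ is an ultrafilter of the Boolean algebra of Presburger subsets of $\mathbb Z^D$. It *adheres to* a set $Y$ if each of its members meets $Y$. It is *covered* if $[w]\in\mathfrak p$ for some $w\in L$.

**Lemma 6.** *A set $Y$ is covered if and only if every type adhering to $Y$ is covered.*

*Proof.* If $Y\subseteq[w_1]\cup\dots\cup[w_m]$, then a type adhering to $Y$ contains this union, and hence some $[w_i]$. If $Y$ is not covered, the sets $Y\setminus[w]$, together with $Y$, have the finite intersection property. Extend them to an ultrafilter on $\mathbb Z^D$ and restrict it to the Presburger sets. The resulting type adheres to $Y$ and is not covered. ∎

The *hull* of $\mathfrak p$ is the least rational affine subspace $A$ with $A\cap\mathbb Z^D\in\mathfrak p$. We write $W$ for its direction space.

A *form* is a linear form with integer coefficients. It is *positive* at $\mathfrak p$ if $\{x\mid f(x)>c\}\in\mathfrak p$ for all $c$. If $f$ is not constant on $A$, no level set of $f$ belongs to $\mathfrak p$. So exactly one of $f$ and $-f$ is positive.

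By quantifier elimination, every member of $\mathfrak p$ contains a *basic set*

$$U(F,c,M)=\{x\in A\cap\mathbb Z^D\mid x\equiv r\ (\mathrm{mod}\ M),\ f(x)>c\text{ for all }f\in F\},$$

where $F$ is a finite set of positive forms and $r$ represents the residue class that belongs to $\mathfrak p$. Basic sets belong to $\mathfrak p$.

A *base* of $\mathfrak p$ is a decreasing sequence $U_k=U(F_k,c_k,M_k)$ in which $c_k\to\infty$, each positive form lies in almost all $F_k$, and each positive integer divides almost all $M_k$. A base can be chosen inside any member of $\mathfrak p$. If $\Lambda$ has finite index in $W\cap\mathbb Z^D$, then almost all $U_k$ lie in one coset of $\Lambda$.

**Lemma 7.** *Let $y\in A\cap\mathbb Z^D$, and let $V\subseteq W\cap\mathbb Z^D$ be finite and span $W$. Suppose that $y+\mathbb ZV\in\mathfrak p$, and that every form that is non-negative on $V$ and non-zero on $W$ is positive. Then $y+\mathbb NV\in\mathfrak p$.*

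*Proof.* Every element of $\mathbb ZV\cap\operatorname{cone}V$ is the sum of an element of $\mathbb NV$ and an element of the finite set

$$\mathbb ZV\cap\Big\{\sum_{v\in V}\lambda_vv\ \Big|\ 0\le\lambda_v<1\Big\}.$$

So a large multiple $g$ of $\sum_{v\in V}v$ satisfies $g+(\mathbb ZV\cap\operatorname{cone}V)\subseteq\mathbb NV$.

Inside $W$, the cone is defined by finitely many inequalities $f\ge0$ with $f$ non-zero on $W$. These forms are positive by assumption. Hence $y+g+(\mathbb ZV\cap\operatorname{cone}V)\in\mathfrak p$. ∎

### 4.2 Flag Types

Let $x_0\in\mathbb Z^D$, and let $v_1,\dots,v_j\in\mathbb Z^D$ be linearly independent, with $j\ge0$. Along the sequence

$$x_0+\sum_{i=1}^j(n!)^{\,j+1-i}\,v_i\qquad(n\to\infty),$$

every linear inequality and every congruence has an eventually constant, computable truth value. The sequence thus defines a type with decidable membership. We call it the *flag type* $\langle x_0;v_1,\dots,v_j\rangle$.

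Its hull is $x_0+\operatorname{span}(v_1,\dots,v_j)$, and its residues are those of $x_0$. A form $f$ is positive exactly if $(f(v_1),\dots,f(v_j))$ is lexicographically positive. In Section 1.1, ignoring the input coordinates, $\langle0;(0,1),(1,0)\rangle$ is an uncovered flag type.

**Lemma 8.** *Let $\mathfrak q=\langle x_0;v_1,\dots,v_j\rangle$ have direction space $W$. Then $[w]\in\mathfrak q$ if and only if there are $z_0,\dots,z_j\in H_w\cap W$ with*

$$x_0+z_0\in[w],\qquad z_i\in\mathbb Q_{>0}v_i+\operatorname{span}(v_1,\dots,v_{i-1})\quad(1\le i\le j).$$

*Consequently, it is decidable whether a flag type is covered.*

*Proof.* The case $j=0$ is immediate, so let $j\ge1$.

Suppose the $z_i$ exist, and put $V=\{z_0,\dots,z_j\}$ and $y=x_0+z_0$. The set $V$ spans $W$, so $y+\mathbb ZV=x_0+\mathbb ZV$ belongs to $\mathfrak q$. Let $f$ be non-negative on $V$ and non-zero on $W$, and let $i$ be least with $f(v_i)\ne0$. Then $f(z_i)$ is a positive multiple of $f(v_i)$, so $f$ is positive. Lemma 7 gives $y+\mathbb NV\in\mathfrak q$, and this set is contained in $[w]$.

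Conversely, suppose $[w]\in\mathfrak q$. By Lemma 2, some set $b+H_w\subseteq[w]$ contains a basic set $U=U(F,c,M)$. For a large integer $K$, the vectors $t_i=\sum_{l\le i}K^{i-l}v_l$ satisfy $f(t_i)\ge0$ and $f(t_j)>0$ for all $f\in F$.

For $x\in U$, the ray $x+\mathbb NMt_i$ therefore lies in $b+H_w$. Write its points in terms of the generators of $H_w$, and apply Dickson's lemma to the coefficients. This shows that a positive integer multiple $z_i$ of $Mt_i$ lies in $H_w$. For a large multiple $z_0$ of $z_j$, we have $x_0+z_0\in U\subseteq[w]$.

The conditions on the $z_i$ are Presburger, so Lemma 3 gives decidability. ∎

An arbitrary type can have irrational directions, and residues that are not those of any integer point. The next lemma shows that such types need not be tested.

**Lemma 9.** *Let $\mathfrak p$ be a type with hull $A$, and let $G\in\mathfrak p$. If every flag type with hull $A$ that contains $G$ is covered, then $\mathfrak p$ is covered.*

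*Proof.* If $A$ is a point, $\mathfrak p$ is itself a flag type. Otherwise, fix a base $(U_k)$ inside $G$ and points $x_k\in U_k$.

*Step 1: the directions of $\mathfrak p$.* We construct rational subspaces $0=W_0\subsetneq\dots\subsetneq W_r=W$ and real vectors $\theta_1,\dots,\theta_r$, as in the classical description of orderings of $\mathbb Z^n$ [13].

Suppose $W_{i-1}\ne W$. Some positive form vanishes on $W_{i-1}$, so the images of $x_k-x_1$ in $(W/W_{i-1})\otimes\mathbb R$ tend to infinity. Let $\theta_i$ represent a limit point of their normalizations. Let $W_i$ be the least rational subspace that contains $W_{i-1}$ and whose real span contains $\theta_i$.

Say that a form has *level* $i$ if it vanishes on $W_{i-1}$ but not on $W_i$. By minimality of $W_i$ and the choice of $\theta_i$, every form $f$ of level $i$ satisfies

$$f(\theta_i)\neq0,\qquad\text{and } f \text{ is positive if and only if } f(\theta_i)>0. \tag{5}$$

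*Step 2: approximation by flag types.* For each $k$, choose rational vectors $t_i^k\in W_i\setminus W_{i-1}$ within distance $1/k$ of $\theta_i$. Choose them so close that $f(t_i^k)>0$ for all $f\in F_k$ of level $i$.

Form an integer basis of $W$ from $r$ consecutive blocks. Block $i$ spans $W_i$ over $W_{i-1}$ and begins with a positive multiple of $t_i^k$. The flag type $\mathfrak q_k$ with this basis and base point $x_k$ has hull $A$ and contains $U_k\subseteq G$. By assumption, $[w_k]\in\mathfrak q_k$ for some $w_k\in L$. We pass to an increasing subsequence with pattern $\pi$, as in Lemma 5(1).

*Step 3: finitely many vectors enclose each direction.* Consider the convex cone

$$C_i=(C_\pi\cap W_i)+W_{i-1}.$$

By Lemma 8, it contains $t_i^k$ for every $k$ in the subsequence. So its real closure contains $\theta_i$. By Lemma 5(2), this closure is a finite union of rational polyhedra. Being a convex cone, it is a rational polyhedral cone.

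A form that is non-negative on $C_i$ and non-zero on $W_i$ has level $i$. By (5), it does not vanish at $\theta_i$. Thus $\theta_i$ is an interior point of the closure, relative to $W_i\otimes\mathbb R$.

Take a small simplex around $\theta_i$ and approximate its vertices by points of $C_i$. This gives a finite set $V_i\subseteq H_\pi\cap W_i$ such that $\theta_i$ is a non-negative real combination of $V_i$, modulo $W_{i-1}\otimes\mathbb R$. By (5), every form of level $i$ that is non-negative on $V_i$ is positive.

*Step 4: residues.* The groups generated by $H_{w_k}\cap W$ increase with $k$, so they are eventually equal to one group $\Lambda$. By Lemma 8, $\Lambda$ spans $W$ and hence has finite index in $W\cap\mathbb Z^D$.

Fix $k$ so large that this group is $\Lambda$, that $H_{w_k}$ contains every $V_i$, and that $U_k\subseteq x_k+\Lambda$. Choose a finite $V\subseteq H_{w_k}\cap W$ that contains every $V_i$ and generates $\Lambda$.

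Lemma 8 provides $y=x_k+z_0\in[w_k]$ with $z_0\in\Lambda$. Then $y+\mathbb ZV\supseteq U_k$, and Step 3 gives the remaining hypothesis of Lemma 7. So $y+\mathbb NV\in\mathfrak p$, and this set is contained in $[w_k]$. ∎

### 4.3 Certifying Divergence

It remains to recognize flag types that adhere to $[L]$. We do not need to recognize all of them.

**Definition 3.** A flag type $\mathfrak q$ is *certified* if one of the following holds.

- **(C1)** $\mathfrak q=\langle y;y'-y\rangle$ for a pump $(y,y')$ with $y\neq y'$.
- **(C2)** There are a pattern $\pi$, an integer point $x_0$ and a finite $V\subseteq H_\pi$ satisfying (4), such that $\mathfrak q$ has hull $x_0+\operatorname{span}V$ and contains
$$G(x_0,V,\pi)=(x_0+\mathbb ZV)\cap(x_0+C_\pi).$$

By Lemma 5(2), $G(x_0,V,\pi)$ is a computable Presburger set. By Lemmas 4 and 5(3), the certified flag types can be enumerated.

**Lemma 10.** *Every certified flag type adheres to $[L]$.*

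*Proof.* For (C1) this is Lemma 4(1). For (C2), let $U=U(F,c,M)$ be a basic set of $\mathfrak q$. Choose $x\in U\cap G(x_0,V,\pi)$ with $f(x)>f(x_0)$ for all $f\in F$.

Some positive multiple $z$ of $x-x_0$ lies in $H_\pi$. By (4), there are $w\in L$ with $V\cup\{z\}\subseteq H_w$ and a point $y\in[w]\cap(x_0+\mathbb ZV)$. Since $x-y\in\mathbb ZV$, there is $g\in\mathbb NV$ with $y+g\equiv x\pmod M$. For large $n$, the point $y+g+nMz$ lies in both $[w]$ and $U$. ∎

The converse direction is the central step. If all pumped rays near a type are covered, then the words covering them form a pattern, and this pattern certifies the flag types nearby.

**Lemma 11.** *Let $E$ be a Presburger set. If every certified flag type that contains $E$ is covered, then $E\cap[L]$ is covered.*

*Proof.* By Lemma 6, it suffices to cover each type $\mathfrak p$ adhering to $E\cap[L]$. Such a type contains $E$. If its hull $A$ is a point, that point lies in $[L]$ and we are done. Otherwise, fix a base $(U_k)$ inside $E$ with all $F_k$ non-empty. For a finite set $F$ of positive forms, put

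$$O(F)=\{z\in W\mid f(z)>0\text{ for all }f\in F\}.$$

Choose $y_k\in U_k\cap[L]$. The $U_k$ decrease, so by Lemma 4(2) we may assume that $(y_k,y_n)$ is a pump whenever $k<n$. For each $k$, choose $n$ so large that $\delta_k=y_n-y_k$ lies in $O(F_k)$. Since $\delta_k\equiv0\pmod{M_k}$, the ray $y_k+\mathbb N\delta_k$ lies in $U_k$.

The flag type $\langle y_k;\delta_k\rangle$ thus contains $U_k$ and $E$, and it is certified by (C1). By assumption, it contains $[w_k]$ for some $w_k\in L$. Hence $[w_k]$ meets $U_k$. By Lemma 8, $H_{w_k}$ also contains a positive multiple of $\delta_k$.

Pass to an increasing subsequence of the $w_k$ with pattern $\pi$. Then

$$H_\pi \text{ meets } O(F) \text{ for every finite set } F \text{ of positive forms.} \tag{6}$$

No form that is non-zero on $W$ can vanish on $H_\pi\cap W$, since it or its negation is positive. So some finite $V\subseteq H_\pi\cap W$ spans $W$. Almost all $U_k$ lie in one coset $x_0+\mathbb ZV$. Since $[w_k]$ meets $U_k$, condition (4) holds.

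We next show that $G=G(x_0,V,\pi)$ belongs to $\mathfrak p$. Take a quantifier-free definition of $C_\pi$, and evaluate it at $tz$ for $t\to\infty$. Since $C_\pi$ is a cone, this shows that membership of $z$ depends only on the signs of finitely many forms at $z$.

Let $F$ consist of the positive forms among these forms and their negations. All points of $O(F)$ have the same signs, so (6) gives $O(F)\subseteq C_\pi$. Both $x_0+\mathbb ZV$ and the set of integer points of $x_0+O(F)$ belong to $\mathfrak p$. Hence $G\in\mathfrak p$.

Every flag type with hull $A$ that contains $G\cap E$ is certified by (C2), and is therefore covered. By Lemma 9, $\mathfrak p$ is covered. ∎

### 4.4 The Decision Procedure

**Theorem 12.** *Given a context-free language $L$ over monotone letters and a Presburger set $E\subseteq\mathbb N^{2d}$, it is decidable (a) whether $E$ is covered, and (b) whether $E\cap[L]$ is covered.*

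*Proof.* For a positive answer, enumerate finite sets of words $w_1,\dots,w_m\in L$. Test whether $E\setminus\bigcup_i[w_i]$ is empty in case (a), or disjoint from $[L]$ in case (b). The latter test is an instance of Lemma 3.

For a negative answer, enumerate the flag types containing $E$ in case (a), or the certified ones among them in case (b). Stop when Lemma 8 finds one that is not covered. This search is sound by Lemmas 6 and 10. It is complete by Lemmas 6 and 9 in case (a), and by Lemma 11 in case (b).

Exactly one of the two searches succeeds, so we run them in parallel. ∎

**Theorem 13.** *For monotone sets of CHCs, boundedness is decidable, and so is termination of `FE` with a fair strategy and complete subsumption.*

*Proof.* Boundedness is decidable by $(\ast)$ and Theorem 12(b). Satisfiability is decidable by the remark after Lemma 3. Now apply Lemma 1. ∎

Termination is Ackermann-hard. To see this, encode an instance of Petri net reachability [14, 15] and add an unrelated predicate that counts upward from $0$. Then `FE` terminates exactly if the target is reachable.

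The theorem fails if resets are allowed. From a single marking, `FE` saturates exactly if the reachability set is finite, and this is undecidable for reset nets [16].

### 4.5 Additive Rules

A set of CHCs is *additive* if its predicates range over $\mathbb N^d$, its facts and goals are arbitrary, and its rules have the form

$$P(y)\leftarrow P_1(x_1)\land\dots\land P_n(x_n)\land y=x_1+\dots+x_n+c\qquad(c\in\mathbb Z^d).$$

These are branching vector addition systems with Presburger facts.

For one predicate and finitely many ground facts, Bizière, Leroux and Sutre prove that membership in the least model is decidable [5, Theorem 3.3]. They also give a decidable well partial order on derivations with the following property: if $\rho\trianglelefteq\alpha,\beta$, then some $\sigma\trianglerighteq\alpha,\beta$ has value $\operatorname{val}\alpha+\operatorname{val}\beta-\operatorname{val}\rho$ [5, Lemma 3.10].

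Several predicates are encoded by one extra counter per predicate, once auxiliary predicates ensure that no head predicate occurs in its own body. Linear sets of facts or targets are generated or consumed by unary loops. Hence we can decide whether the least interpretation of a predicate meets a Presburger set. Moreover, comparable derivations give pumps with the properties in Lemma 4.

For these clauses, a coarser notion than types suffices. Fix forms $f_1,\dots,f_r$ on $\mathbb Z^d$ and a modulus $M$. The *profile* of $x$ is the point $(f_1(x),\dots,f_r(x),x\bmod M)$ of the compact space

$$\Omega=(\mathbb Z\cup\{\pm\infty\})^r\times(\mathbb Z/M)^d.$$

A quantifier-free formula over these forms, with moduli dividing $M$, defines a clopen subset of $\Omega$. So does each of its translates. We write $\overline Y$ for the closure of the set of profiles of $Y$.

**Lemma 14.** *If $Y$ has pumps as in Lemma 4, then $\overline Y$ consists of the limits of the profiles of $y+n(y'-y)$, where $(y,y')$ ranges over the pumps.*

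*Proof.* Such limits lie in $\overline Y$ by property 1. Given $\omega\in\overline Y$, choose a sequence in $Y$ whose profiles converge to $\omega$. We may assume that its residues, and its entries at the finite positions of $\omega$, are constant, and that all other entries are strictly monotone. Any pump taken from this sequence has limit $\omega$. ∎

**Theorem 15.** *For additive sets of CHCs, boundedness and termination of `FE` are decidable.*

*Proof.* Split the facts into linear sets $b_i+H_i$, and fix a predicate with least interpretation $Y$. For a set $J$ of facts, let $H_J=\sum_{i\in J}H_i$, and let $Y_J\subseteq Y$ contain the values derivable using exactly the facts in $J$. Annotating predicates with $J$ makes each $Y_J$ the least interpretation of a predicate.

As in Lemma 2, a fixed tree of clauses that uses $J$ derives a set $B+H_J$ with $B$ finite. So derivations of bounded height suffice for $Y$ exactly if $Y$ is contained in finitely many sets $y+H_J$ with $y\in Y_J$. This is semi-decidable by reachability queries.

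Take the forms and the modulus from quantifier-free definitions of the $H_J$. By compactness, the containment fails exactly if some $\omega\in\overline Y$ lies in none of the clopen sets defined by these $y+H_J$. Lemma 14 enumerates $\overline Y$. For given $\omega$ and $J$, the points $y$ whose clopen set contains $\omega$ form a Presburger set, and we can test whether it meets $Y_J$. So failure is also semi-decidable, and boundedness is decidable.

For satisfiability, derive the atoms of a goal on disjoint blocks of counters and add the results. Lemma 1 completes the proof. ∎

## 5 Termination of Backward Execution

For linear clauses, `BE` is `FE` on the reversed system. With non-linear rules, a derived goal keeps the atoms that it has not resolved, and other goals can constrain them.

**Theorem 16.** *Termination of `BE` is decidable for monotone transition systems. It is undecidable for satisfiable monotone sets consisting of one non-linear rule and two linear goals.*

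*Proof.* The converse of a monotone relation is monotone. Reverse all rules of a transition system and exchange facts with goals. Executions of `BE` then correspond to executions of `FE`, and Theorem 13 applies.

For undecidability, take a deterministic two-counter machine, extended by a counter for its steps. Let $\mathit{step}$ be its Presburger step relation and $c_0$ its initial configuration. Consider the following clauses, which have no facts and are therefore satisfiable:

$$S(x,z)\leftarrow S'(x,y)\land S(y,z),$$
$$\bot\leftarrow S'(x,y)\land\neg\mathit{step}(x,y),\qquad\qquad\bot\leftarrow S(x,z)\land x=c_0.$$

The goals derived from the second goal are

$$G_n:\quad\bot\leftarrow x_0=c_0\land S'(x_0,x_1)\land\dots\land S'(x_{n-1},x_n)\land S(x_n,z).$$

If the machine halts after $h$ steps, the first goal entails $G_{h+1}$, and `BE` terminates.

Otherwise, the machine runs through pairwise distinct configurations $c_0,c_1,\dots$. The interpretation $S'=\{(c_i,c_{i+1})\mid i<n\}$, $S=\{(c_n,0)\}$ satisfies the first goal and $G_0,\dots,G_{n-1}$, but violates $G_n$. So no $G_n$ is subsumed by the earlier goals, and `BE` diverges. ∎

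## 6 Deciding $k$-Inductiveness

Consider a transition system with one predicate, initial states $\iota$, transition relation $\tau$ and bad states $\beta$. States outside $\beta$ are *safe*. We say that $k$-induction *succeeds* if both of the following hold:

- **Base case:** no bad state is reachable in fewer than $k$ steps.
- **Induction step:** no path consists of $k$ safe states followed by a bad state.

If the induction step holds, every shortest path to $\beta$ has fewer than $k$ steps, so `BE` terminates. It is stated in [1, Section 6] that saturation of `BE` also implies the induction step. This fails for an unreachable safe state with a self-loop and a bad successor, the situation for which [6] restricts attention to loop-free paths. For infinite-state systems, that restriction does not close the gap.

**Theorem 17.** *It is undecidable whether $k$-induction succeeds for some $k$, even for safe monotone transition systems on which `BE` terminates after one resolution step. The same holds if the induction step is restricted to loop-free paths.*

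*Proof.* Hooper [17] proved it undecidable whether a Turing machine halts from every configuration, including those with infinitely many non-blank cells. By compactness, it does so exactly if the lengths of all its runs have a common bound. A finite run reads finitely many cells, so for the latter property it suffices to consider tapes that are blank almost everywhere.

Encode such a configuration as $c=(s,l,r,t)\in\mathbb N^4$. Here $s\ge1$ is the control state, $l$ and $r$ are the two halves of the tape read as numerals, and $t$ counts steps. The step relation $c\vdash c'$ is Presburger.

States of our system are pairs in $\mathbb N^4\times\mathbb N^4$. With $e=(1,0,0,0)$, let $\tau$ be obtained by adding $\Delta$ to the transitions

$$(c,0)\to(0,c'),\qquad(0,c)\to(c',0)\qquad\text{for }c\vdash c',$$
$$(e,0)\to(e,e),\qquad(0,e)\to(e,e).$$

A state is bad if both of its halves are non-zero. The only initial state is $(0,0)$. It has no successor, so the system is safe. Every state that has a successor has a bad successor, so `BE` saturates after one step.

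Consider a transition between two safe states. It cannot come from the second line. Up to symmetry it is $(c+a,b)\to(a,c'+b)$ with $c\vdash c'$, and safety of both states forces $a=b=0$. So paths of safe states are runs of the machine.

Conversely, every run gives a loop-free path of safe states, and this path can be extended by a bad state. The induction step therefore holds for some $k$ exactly if the lengths of the runs are bounded. ∎

For Petri nets, $\tau$ is a finite union of transitions $(u,v)+\Delta$. Paths of safe states can still perform zero tests through $\beta$, but the question becomes decidable.

**Theorem 18.** *For Petri nets with Presburger sets $\iota$ and $\beta$, it is decidable whether $k$-induction succeeds for some $k$.*

*Proof.* It suffices to decide whether the induction step holds for some $k$. If it does, the base case for that $k$ is equivalent to safety, and we can check it. The existence of such a $k$ is semi-decidable. We show that its non-existence is semi-decidable too.

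Let $K$ be the set of states from which $\beta$ is reachable. The induction step fails for all $k$ exactly if there are arbitrarily long paths of safe states ending in $K$, since such a path can be continued up to its first bad state. The set $K$ is the least model of the reversed system, so Lemma 4 provides pumps for it.

A *witness* consists of a pump $(y,y')$ for $K$ and a non-empty sequence $\sigma$ of transitions such that, for every $m$, some point $y+n(y'-y)$ is the end of a path of safe states labelled $\sigma^m$. This is a Presburger condition, since $\sigma$ acts as a translation. A witness yields arbitrarily long safe paths ending in $K$.

Conversely, suppose that such paths exist. Form profiles from the coordinate functions, together with the forms and moduli of a quantifier-free definition of $\beta$. Undoing a transition $(u,v)$ is the map $x\mapsto x-v+u$, allowed when $x\ge v$. This map extends continuously to $\Omega$, leaving infinite entries unchanged. Being allowed and being safe are clopen conditions.

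By compactness, there is an infinite backward path of safe profiles in $\overline K$. Choose one with the greatest number of infinite entries. Its finite entries are bounded, since otherwise a limit of its suffixes would be such a path with more infinite entries. So some profile $\omega\in\overline K$ repeats, along a sequence $\sigma$ of transitions.

By Lemma 14, $\omega$ is the limit of the profiles of $y+n(y'-y)$ for some pump. By continuity, for each $m$ and all large $n$, the sequence $\sigma^m$ can be undone from $y+n(y'-y)$ through safe states. This gives a witness. ∎

## 7 Unrolling and Incorrectness Logic

An incorrectness triple $[p]\,S\,[q]$ states that every state satisfying $q$ results from executing $S$ in some state satisfying $p$ [18]. It is observed in [1, Section 8] that the facts derived by `FE` prove such triples, and that the Backwards Variant rule can be added to accelerate loops. For monotone programs, we can decide whether unaccelerated derivations suffice.

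**Corollary 19.** *Let $S$ be a summary predicate defined by monotone CHCs, and let $p,q$ be Presburger formulas. Add the clauses $P(x)\leftarrow p(x)$ and $P'(y)\leftarrow P(x)\land S(x,y)$, with fresh predicates $P,P'$. It is decidable whether finitely many facts derivable by forward resolution entail $P'(y)\leftarrow q(y)$.*

*Proof.* Such facts exist exactly if $\{0\}\times\{y\mid q(y)\}$ is covered by $L_{P'}$. Apply Theorem 12(a). ∎

This property is strictly stronger than validity of the triple. For the loop in Section 1.1, the triple with presumption $x=0\lor y=0$ and result $\top$ is valid, but no finite unrolling proves it.

## 8 Related Work

### 8.1 Boundedness and Counter Systems

Boundedness is undecidable for Datalog [2] and decidable for monadic Datalog [19]. For counter systems with a single initial configuration and finitely many translations, saturation amounts to finiteness of the reachability set. Finiteness is decidable for Petri nets [3], and finiteness of the set of reachable configurations is decidable for pushdown vector addition systems [20]. Konnov, Veith and Widder bound the diameter of accelerated counter systems for a class of threshold automata [21].

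The closest line of work concerns acceleration. Leroux proved that every Petri net with a Presburger reachability set can be analyzed exactly by accelerating finitely many loops [22]. Guttenberg extended this to nested zero tests [23], and semilinearity is decidable for such systems [24]. Section 1.1 shows that these properties do not determine whether `FE` saturates. Our procedure does not use a test for semilinearity. We know of no earlier decision procedure for saturation on the recursive or branching systems treated here. Their reachability problems, on which we depend, were solved in [4] and [5].

### 8.2 Proof Techniques

The ordering of flow trees in Lemma 4 is from [10]. Anand, Schmitz, Schütze and Zetzsche [12] use pairs of comparable runs, together with an emptiness test, to decide unboundedness properties. Lemmas 5(3) and 14 follow their method. Definable cones of reflexive additive relations, as in Lemma 5(2), are central to Leroux's proof of reachability for Petri nets [25]. The limit argument in Theorem 18 is in the spirit of compactness arguments for the dynamics of counter machines [26]. The new ingredients of the main theorem are Lemmas 8–11.

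## 9 Conclusion

Termination of forward symbolic execution, with fair strategies and complete subsumption, is decidable for two classes of non-linear CHCs: monotone recursive counter programs, and branching vector addition systems with Presburger facts. For monotone clauses, the corresponding question is undecidable for non-linear backward execution, and already undecidable for $k$-induction on transition systems.

The complexity of our decidable problems remains open, apart from the Ackermannian lower bound for termination. We have not treated clauses that combine procedure calls with additive rules, nor encodings in which a summary is guarded by a predicate for its reachable calling contexts. Termination of `BE` on additive clauses is also left open.
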